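# The Second Smallest Weight in Matroid Intersection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smallest distinct weights $z_1<z_2<\dots$ of the common bases of two matroids given by independence oracles. This includes choosing a base of one matroid under disjunctive constraints on disjoint pairs of elements. For cuts, spanning trees and perfect matchings, any fixed number of such values can be computed in polynomial time. We show that matroid intersection behaves differently: the best factor within which $z_2-z_1$ can be approximated in polynomial time is exactly two. Every smaller factor requires exponentially many queries, even for weights $0$ and $1$.

If neither matroid has an $M(K_4)$-minor, we compute $z_2$ exactly in strongly polynomial time, whereas $z_3$ still requires exponentially many queries. The proof also yields an analogue of Lovász's matching lattice theorem. Twice any integer vector in the linear span of the differences of common bases is an integer combination of such differences, and the factor two is unnecessary if neither matroid has an $M(K_4)$-minor.

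**Keywords:** matroid intersection; conflict graph; second smallest value; integer lattice

## 1 Introduction

There are two ways to look past the optimum of a minimization problem.

- A *second best solution* is a best solution other than a given optimal one. It may be optimal itself.
- The *second smallest value* is the best objective value strictly above the optimum. Exponentially many optimal solutions may precede it.

Pferschy and Schauer [12, Remark 1] point out this difference in their study of maximum flows with disjunctive constraints, where the second smallest cut value bounds the amount of flow that can safely be diverted. We consider the second notion for matroid intersection, which underlies the polynomial case of the spanning tree problem with such constraints [3].

Let $M_1$ and $M_2$ be matroids on a set $E$ of $m$ elements, given by independence oracles and having a common base. Let $w:E\to\mathbb{Q}$, and denote the distinct weights of common bases by $z_1<z_2<\dots$. The *$k$-value problem for matroid intersection ($k$-MI)* asks for those of $z_1,\dots,z_k$ that exist. Thus 2-MI amounts to

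$$\min\{\,w(B) : B \text{ is a base of } M_1 \text{ and } M_2,\ w(B)>z_1\,\}.$$

Adding a constant to all element weights does not change the problem, so we measure approximations from $z_1$. An *$\alpha$-approximation* for 2-MI either reports correctly that $z_2$ does not exist or returns a common base $B$ with

$$0<w(B)-z_1\le\alpha\,(z_2-z_1).$$

A *conflict graph* on $E$ allows at most one end of each of its edges to be chosen, and a *forcing graph* requires at least one. We take the following term from [12].

**Definition 1** *A 2-ladder is a graph consisting of pairwise disjoint edges.*

Under either reading of a 2-ladder, the admissible sets of a given size, if there are any, form the bases of a matroid. Choosing an admissible base of $M_1$ is therefore a matroid intersection problem.

We call a matroid *$K_4$-free* if it has no minor isomorphic to the cycle matroid $M(K_4)$. Examples are all gammoids, in particular partition and transversal matroids, and more generally all base orderable matroids (cf. [11]).

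Our main result is a strongly polynomial 2-approximation for 2-MI which is exact if both matroids are $K_4$-free (Theorem 2). Both parts are sharp (Theorem 1). For arbitrary matroids every factor below two takes exponentially many queries, and for $K_4$-free matroids so does 3-MI. In both lower bounds $M_2$ comes from a 2-ladder.

The algorithm rests on a description of those cycles of the exchange graph that are not generated by shorter ones. The same description gives the result on the lattice of common bases (Theorem 3).

### 1.1 Related Literature

The question on cuts in [12] is answered by Vazirani and Yannakakis [15], who compute the $k$-th smallest cut value in polynomial time for fixed $k$. For submodular functions this was done by Goemans and Ramakrishnan [5] for $k=2$ and by Mizutani [10] for every fixed $k$. Corresponding results hold for spanning trees [9] and perfect matchings [4].

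For matroid intersection, second best solutions can be found in polynomial time [2]. If both matroids are represented over one field and the weights are polynomially bounded integers, all values can be computed by a randomized polynomial algorithm [1].

The closest earlier work is by Hörsch, Imolay, Mizutani, Oki and Schwarcz [6]. They show that a common base with nonzero label in an abelian group can be found in polynomial time if the group has no element of order two, and that exponentially many queries are needed otherwise. Their algorithm decides whether $z_2$ exists. We use the same classical device of decomposing a doubled exchange cycle (cf. [13, Ch. 41]). Repeating that step may lose a factor of two each time, and we show that one such loss suffices.

Theorem 3 is modelled on Lovász's theorem [8] that twice any integer vector in the linear span of the perfect matchings of a graph is an integer combination of them. There the Petersen graph is responsible for the factor two. Hiding one base among exponentially many dependent sets is a standard method for oracle lower bounds [6, 7], and the matroids we use for it are spikes, as in [14].

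## 2 2-MI Requires Exponentially Many Queries

In this section we construct instances with at most five distinct weights in which the occurrence of the middle one encodes an arbitrary search problem.

### 2.1 The Matroid $M_{\mathcal F}$

Let $d\in\{2,3\}$, $n\ge2$, $r=dn$ and $\mathcal F\subseteq\{0,1\}^n$. For $1\le j\le n$ and $0\le i<d$ introduce a *leg* $\{a_{ji},b_{ji}\}$, whose two elements both have weight $i$. The $d$ legs with the same $j$ form a *group*. There are $m=2r$ elements. A leg is *full* in a set that contains both its elements.

For $x\in\{0,1\}^n$ let $T(x)$ consist of all $a_{ji}$ with $x_j=1$ and all $b_{ji}$ with $x_j=0$. Call $T(x)$ *excluded* if $x\notin\mathcal F$. A set is independent in $M_{\mathcal F}$ if it has at most $r$ elements, has at most one full leg and is not excluded.

Without the exclusions this defines a matroid $M_0$, namely the truncated union of a partition matroid and a uniform matroid of rank one. Replacing one element of an excluded set by an element outside it gives a base of $M_0$ that is not excluded, since $d\ge2$.

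To check the exchange axiom, let $B,B'$ be non-excluded bases and $e\in B\setminus B'$. Choose $f\in B'\setminus B$ such that $T=B-e+f$ is a base of $M_0$. If $T$ is excluded, take $f'\in B'\setminus T$. Then $f'\notin B$, and $B-e+f'=T-f+f'$ is a non-excluded base. Hence $M_{\mathcal F}$ is a matroid.

Let the 2-ladder consist of the $r$ edges $\{a_{ji},b_{j,i+1}\}$, with the second index taken modulo $d$. For a set of size $r$, the conflict and forcing readings both require exactly one end of every edge. Let $M_2$ be the corresponding partition matroid and $M_1=M_{\mathcal F}$.

**Lemma 1** *For $d=3$ the matroid $M_{\mathcal F}$ is $K_4$-free.*

**Proof.** Suppose that contracting an independent set $I$ of size $r-3$ and restricting to six elements gives $M(K_4)$. For each of its four triangles $X$, the set $I\cup X$ is excluded or has two full legs. Two triangles differ in two elements, while two excluded sets differ in at least three. Hence at most one triangle is of the first kind.

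The union of $I$ with any two of the six elements is independent. A triangle of the second kind therefore consists of a leg and an element $t$ whose partner in its leg lies in $I$. There is at most one such $t$, since two of them would form a dependent set with $I$. As $t$ lies in only two triangles, there are at most three triangles in total, a contradiction. $\square$

**Theorem 1** *The following holds for randomized algorithms with success probability at least $2/3$, even if $M_2$ is given by a 2-ladder.*

1. *For weights in $\{0,1\}$ and any $\alpha<2$, an $\alpha$-approximation for 2-MI needs $\Omega(2^{m/4})$ queries. So does deciding whether $z_3$ exists.*
2. *For weights in $\{0,1,2\}$ and two $K_4$-free matroids, 3-MI needs $\Omega(2^{m/6})$ queries.*

*These tasks are also strongly $\mathcal{NP}$-hard for explicitly described matroids with a polynomial independence test.*

**Proof.** Put $W=nd(d-1)/2$. We claim that the weights $W\pm1,\dots,W\pm(d-1)$ always occur, that the only other possible weight is $W$, and that

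$$\exists\text{ a common base of weight } W\iff\mathcal F\ne\emptyset .$$

Consider a common base without a full leg. It meets every leg once. If it contains $a_{ji}$, it avoids $b_{j,i+1}$ and thus contains $a_{j,i+1}$. These common bases are therefore exactly the sets $T(x)$ with $x\in\mathcal F$, and they have weight $W$.

Any other common base has one full leg and one empty leg. Both lie in the same group, because $M_2$ prescribes $d$ elements per group. If their second indices are $i\ne i'$, the weight is $W+i-i'$. Every such pair occurs: take $a_{1i},\dots,a_{1,i'-1}$ and $b_{1,i'+1},\dots,b_{1i}$ in cyclic order, together with all $a$-elements of the other groups. This proves the claim.

For $d=2$ the gap $z_2-z_1$ is $1$ if $\mathcal F\neq\emptyset$ and $2$ otherwise, and $z_3$ exists only in the first case. For $d=3$ we have $z_3=W$ in the first case and $z_3=W+1$ in the second. Both matroids are then $K_4$-free by Lemma 1. So each task decides whether $\mathcal F$ is empty.

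The oracles for $\mathcal F=\emptyset$ and $\mathcal F=\{x\}$ differ only on $T(x)$. An algorithm making at most $q$ queries on the first oracle asks for some $T(x)$ with probability at most $q/2^n$. To distinguish the two oracles it needs $q\ge2^n/3$.

For $\mathcal{NP}$-hardness, let $\mathcal F$ consist of the incidence vectors of the stable sets of a prescribed size in a given graph on $n$ vertices. $\square$

## 3 Cycles in the Exchange Graph

From now on $M_1$ and $M_2$ are arbitrary. Cycles in digraphs are directed and simple, and $\chi(S)$ is the incidence vector of $S$. Where a node set is meant, we identify a path or cycle with its node set.

### 3.1 The Exchange Graph $D$

Fix a common base $B$. Let $G_i$ be the bipartite graph joining $x\in B$ and $y\notin B$ whenever $B-x+y$ is a base of $M_i$. The *exchange graph* $D$ on $E$ contains the edges of $G_1$ directed away from $B$ and those of $G_2$ directed towards $B$.

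A set $S\subseteq E$ is *good for $M_i$* if $B\triangle S$ is a base of $M_i$. It is *feasible* if it is good for both matroids. A *cover* of $S$ is a family of disjoint cycles whose node sets partition $S$. The covers of $S$ in $D$ correspond to the pairs of perfect matchings of $G_1[S]$ and $G_2[S]$. We recall two facts from [13, Ch. 39].

**(F1)** If $S$ is good for $M_i$, then $G_i[S]$ has a perfect matching. Thus every feasible set has a cover.

**(F2)** If $G_i[S]$ has exactly one perfect matching, then $S$ is good for $M_i$. Thus every set with exactly one cover is feasible.

We also need a block version of (F2).

**Lemma 2** *Suppose that $G_i[S]$ has a perfect matching. Then $S$ is good for $M_i$ if and only if every component of the union of all perfect matchings of $G_i[S]$ is good for $M_i$.*

**Proof.** Assume that there are at least two components. By the Dulmage–Mendelsohn decomposition there is a component $X$ such that, with $R=S\setminus X$, no edge joins $X\setminus B$ to $R\cap B$. Hence $I=(B\setminus R)\triangle X$ lies in the closure of $B\setminus R$, and the two sets have the same size.

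If $I$ is dependent, neither $S$ nor $X$ is good. Otherwise $I$ and $B\setminus R$ have the same closure. Then $X$ is good, and $S$ is good exactly if $R$ is. The statement follows by induction. $\square$

### 3.2 Primitive Digraphs

Let $H$ be a digraph on $V$ without loops or parallel arcs, and let $C$ be a Hamiltonian cycle of $H$. A cycle is *short* if it misses a node of $V$. A *chord* is an arc $(u,v)$ not in $C$. Its *span* is the path in $C$ from $v$ to $u$. The chord and its span form a short cycle, the *chord cycle*.

**(O)** If some arc of $C$ lies in no span, then $C$ is the only Hamiltonian cycle.

Indeed, number the nodes along $C$ starting at the head of that arc. All chords then lead backwards, so the only path from the first node to the last follows $C$.

**Definition 2** *$H$ is primitive if $\chi(V)$ is not an integer combination of the vectors $\chi(K)$ of short cycles $K$ of $H$.*

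In a primitive digraph every cover of $V$ is a Hamiltonian cycle.

**Definition 3** *$H$ is a ring if $C$ can be cut into $h\ge3$ disjoint consecutive paths $P_1,\dots,P_h$, called blocks, such that, with indices modulo $h$:*

- *for every $i$ there is a return arc $q_i$ from the last node of $P_{i+1}$ to the first node of $P_i$;*
- *the span of every other chord is a subpath of a block.*

We call the arc $c_i$ of $C$ from $P_i$ to $P_{i+1}$ a *connecting arc*. A cycle that meets several blocks enters each at its first node and leaves it at its last. As chords within a block lead backwards, it traverses the whole block along $C$. Consequently a ring has exactly two Hamiltonian cycles, one using all connecting arcs and one using all return arcs.

**Lemma 3** *If $H$ is primitive, then either $C$ is the only cover of $V$ in $H$, or $H$ is a ring.*

**Proof.** Call a set of chords *complete* if every arc of $C$ lies in one of their spans. By (O) we may assume that a complete set exists. Let $Q=\{q_1,\dots,q_h\}$ be any inclusionwise minimal one. Then $h\ge2$, and the span $S_i$ of $q_i$ has an arc $c_i$ lying in no other span of $Q$.

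Number the $c_i$ in cyclic order. Deleting them leaves paths $P_1,\dots,P_h$, where $c_i$ leads from $P_i$ to $P_{i+1}$. The span $S_i$ consists of a final segment of $P_i$, the arc $c_i$ and an initial segment of $P_{i+1}$.

The segments of $S_{i-1}$ and $S_i$ in $P_i$ together contain all arcs of $P_i$. They therefore overlap in a nonempty path $O_i$. The chord $q_i$ leads from the last node of $O_{i+1}$ to the first node of $O_i$. Hence $Q$ and the paths $O_i$ form a cycle $K$, and

$$\chi(V)=\sum_{i=1}^h\chi(S_i)-\chi(K).$$

By primitivity $K$ is Hamiltonian. Thus $O_i=P_i$ and $S_i=P_i\cup P_{i+1}$ for all $i$. Since chord cycles are short, $h\geq3$. As $Q$ was an arbitrary minimal complete set, we have shown:

$(\ast)$ Every complete set has at least three chords, and every node lies in at least two of their spans.

Now let $q$ be a chord whose span contains some $c_i$. If it contained all of them, the arcs it misses would lie in one block $P_j$. Then $\{q,q_j\}$ would be complete, contrary to $(\ast)$.

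So the span contains exactly $c_i,\dots,c_j$ for a proper cyclic interval of indices. Replacing $q_i,\dots,q_j$ by $q$ leaves $Q$ complete, because $S_{i-1}$ and $S_{j+1}$ contain $P_i$ and $P_{j+1}$. If $j\ne i$, the nodes of $P_{i+1}$ now lie in only one span, contrary to $(\ast)$. Hence $j=i$. By $(\ast)$ the span of $q$ contains all of $P_i\cup P_{i+1}$, so $q=q_i$. Therefore $H$ is a ring. $\square$

**Lemma 4** *Let $H$ be a spanning subgraph of $D[V]$ that is a primitive ring and contains every cover of $V$ in $D$.*

1. *If $H$ contains every cover of $P_i\cup P_{i+1}$ that uses an arc between these two blocks, then $P_i\cup P_{i+1}$ is feasible.*
2. *If $M_1$ and $M_2$ are $K_4$-free, then $V$ is feasible.*

**Proof.** The two Hamiltonian cycles of $H$ are the only covers of $V$.

(1) The number $h$ is odd, since otherwise the chord cycles of $q_1,q_3,\dots,q_{h-1}$ would cover $V$. No single block has a cover in $D$, since the remaining blocks could be covered in pairs in the same way. So every cover of $P_i\cup P_{i+1}$ uses an arc between the two blocks and lies in $H$. It must then be the chord cycle of $q_i$, and (F2) applies.

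(2) Since $V$ has exactly two covers, we may assume that $G_2[V]$ has one perfect matching and $G_1[V]$ has two. By (F2), $V$ is good for $M_2$. The two matchings of $G_1[V]$ differ in the $h$ connecting arcs and the $h$ return arcs. These edges form a single alternating cycle without a chord in $G_1$, as otherwise there would be a third perfect matching. Let $S$ be its node set.

Suppose that $V$ is not good for $M_1$. By Lemma 2, neither is $S$. Every proper subset of $S$ induces a forest in $G_1$. By (F1) and (F2) it is good exactly if this forest has a perfect matching. This determines all bases of the minor $(M_1/(B\setminus S))|S$.

The cycle matroid of the wheel with $h$ spokes has the same description relative to its base of spokes: its bipartite graph is a $2h$-cycle, and the rim is not a base. So the minor is isomorphic to this matroid, which has an $M(K_4)$-minor because $h\ge3$. This is a contradiction. $\square$

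## 4 2-MI Can Be Approximated within a Factor of Two

### 4.1 A Shortest Positive Cycle

Let $B$ be a common base of minimum weight, and put $\ell(S)=w(S\setminus B)-w(S\cap B)$. A feasible set $S$ gives a common base of weight $z_1+\ell(S)$.

By the optimality criterion for weighted matroid intersection, no cycle of $D$ has negative length $\ell$ [13, Ch. 41]. Assign to each arc the length of its head and apply shortest path potentials. This gives arc costs $\rho\ge0$ with $\rho(K)=\ell(K)$ for every cycle $K$. Arcs of cost $0$ are called *zero arcs*.

If no cycle has positive length, then $z_2$ does not exist by (F1). Otherwise let $\delta$ be the smallest positive length of a cycle. By (F1),

$$\delta\le z_2-z_1\quad\text{whenever } z_2 \text{ exists.}\tag{1}$$

Choose a cycle $C$ of length $\delta$ with as few nodes as possible, and let $V$ be its node set. It can be found by closing each arc of positive cost with a cheapest return path, breaking ties by the number of arcs.

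For the rest of this section we work in $D[V]$. By the choice of $C$,

$$\text{every short cycle has length } 0 \text{ or length greater than } \delta.\tag{2}$$

In particular, every cover of $V$ is a Hamiltonian cycle.

**Lemma 5** *If $V$ has a cover $C'\neq C$, then the zero arcs form a strongly connected digraph on $V$.*

**Proof.** Decompose the multigraph $C+C'$ into cycles, starting with the chord cycle of an arc of $C'\setminus C$. None of these cycles is Hamiltonian, since the others would then form a cover containing a short cycle. Their lengths add up to $2\delta$. By (2), exactly one of them, say $K$, has positive length, and this length is $2\delta$.

Suppose that $U\ne V$ is a strong component of the zero arcs. Both $C$ and $C'$ enter $U$, and no arc entering $U$ lies on a cycle of length $0$. Hence $K$ enters $U$ at least twice. It thus contains two arc-disjoint paths from $U$ to $U$ whose interiors are nonempty, disjoint and outside $U$.

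Close each of them by a path of zero arcs in $U$. The two resulting cycles are short, and they have positive length by the maximality of $U$. By (2) their total length exceeds $2\delta$, although it is at most $\rho(K)=2\delta$. $\square$

### 4.2 Finding a Common Base

We distinguish two cases.

*Case 1.* $C$ is the only cover of $V$.

Then $V$ is feasible by (F2), and $z_2=z_1+\delta$ by (1).

*Case 2.* $V$ has another cover.

By Lemma 5 every arc can be closed to a cycle by zero arcs. So every positive arc cost is at least $\delta$. Call an arc *light* if its cost equals $\delta$. Every cover of $V$ consists of one light arc and zero arcs. By (2), every light arc lies in such a cover.

Let $a$ be the light arc of $C$. By (2) it lies in the span of no zero chord. Applying (O) to the digraph formed by $a$ and the zero arcs shows that $C$ is the only cover containing $a$. Hence there is a second light arc.

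Let $a'$ be any light arc other than $a$, and let $H$ consist of $a$, $a'$ and all zero arcs. The short cycles of $H$ have length $0$ or $2\delta$, whereas $\ell(V)=\delta$. Thus $H$ is primitive. It has a cover through $a'$, so it is a ring by Lemma 3.

That cover avoids $a$, so $a$ is a connecting arc, say from $P_h$ to $P_1$. By (2) the span of $a'$ contains $a$. Hence $a'$ is the return arc $q_h$, and

$$\ell(P_h\cup P_1)=2\delta .$$

The maximal spans of zero chords are the paths $P_i\cup P_{i+1}$ with $1\le i<h$. They do not depend on the choice of $a'$. Since $h\ge3$, they determine the blocks and thereby $a'$. It follows that $a$ and $a'$ are the only light arcs, and that $H$ contains every cover of $V$.

No zero arc joins $P_h$ and $P_1$. A cover of $P_h\cup P_1$ that passes between these blocks does so at least twice, and its total cost is $2\delta$. It therefore consists of $a$, $a'$ and zero arcs, and lies in $H$. By Lemma 4(1), $P_h\cup P_1$ is feasible and yields a common base of weight $z_1+2\delta$. If both matroids are $K_4$-free, Lemma 4(2) shows that $V$ is feasible too, so $z_2=z_1+\delta$.

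The algorithm need not identify the case or the blocks. It computes $B$ and $C$, tests the node sets $S$ of all subpaths of $C$ for feasibility, and returns $B\triangle S$ for a feasible one of smallest positive length. Both $V$ and $P_h\cup P_1$ are among the tested sets. Together with (1) we obtain the following.

**Theorem 2** *For arbitrary matroids, 2-MI has a deterministic strongly polynomial 2-approximation. It uses one weighted matroid intersection, $O(m^2)$ further queries and $O(m^3)$ further arithmetic operations. If both matroids are $K_4$-free, it solves 2-MI exactly.* $\square$

## 5 The Lattice of Common Bases

Let $\Lambda$ be the set of integer combinations of the vectors $\chi(B')-\chi(B'')$, where $B'$ and $B''$ range over the common bases.

**Theorem 3** *If $x$ is an integer vector in the linear span of $\Lambda$, then $2x\in\Lambda$. If both matroids are $K_4$-free, then $x\in\Lambda$.*

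**Proof.** Fix a common base $B$ and put $\sigma(S)=\chi(S\setminus B)-\chi(S\cap B)$. For feasible $S$ we have $\sigma(S)\in\Lambda$.

We first show that $x$ is an integer combination of the vectors $\sigma(C)$ of cycles of $D$. By (F1) it is a real combination of them. So there is a real vector $\varphi$, on the arcs that lie on cycles, whose inflow and outflow at each node $v$ both equal $x_v$ if $v\notin B$ and $-x_v$ if $v\in B$. The matrix of these equations is the incidence matrix of a bipartite graph and hence totally unimodular. We may therefore take $\varphi$ integral. Adding sufficiently many cycles makes it a nonnegative integral circulation, which decomposes into cycles. This gives the required combination.

It remains to prove the theorem for $x=\sigma(C)$. We use induction on the size of the node set $V$ of $C$. If $D[V]$ is not primitive, then $\sigma(V)$ is an integer combination of the vectors of shorter cycles. If $C$ is the only cover of $V$, then $V$ is feasible.

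In the remaining case $D[V]$ is a primitive ring by Lemma 3. Lemma 4(1) with $H=D[V]$ gives

$$2\sigma(V)=\sum_{i=1}^h\sigma(P_i\cup P_{i+1})\in\Lambda .$$

For $K_4$-free matroids Lemma 4(2) gives $\sigma(V)\in\Lambda$. $\square$

The factor two is needed for the spanning trees of $K_4$ with the 2-ladder of opposite edges. The common bases are the four stars, and any two of them differ in exactly two of the three pairs. An exchange within a single pair lies in the span of $\Lambda$ but not in $\Lambda$.

The next problem needs exponentially many queries for arbitrary matroids [6].

**Corollary 1** *For two $K_4$-free matroids and a set $R\subseteq E$, one can find in polynomial time a common base meeting $R$ with prescribed parity, or decide that none exists.*

**Proof.** Compute any common base $B$, and suppose that its parity is wrong. By (F1) a solution can exist only if some cycle of $D$ has an odd number of nodes in $R$. Find such a cycle with fewest nodes by breadth-first search on pairs of a node and a parity, and let $V$ be its node set. All short cycles of $D[V]$ meet $R$ evenly, so $D[V]$ is primitive. By Lemma 3, (F2) and Lemma 4(2), $B\triangle V$ is a common base, and it has the required parity. $\square$

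**Remark 1** The matroids of Section 2 are constructed for the purpose, and Theorem 1 makes no claim about graphic or linear matroids. For spanning trees under a 2-ladder, Theorem 2 gives the exact second smallest weight on series-parallel graphs and a 2-approximation on all graphs. Our results do not decide whether an exact deterministic polynomial algorithm exists for all graphs.

## References

[1] P.M. Camerini, G. Galbiati, and F. Maffioli. Random pseudo-polynomial algorithms for exact matroid problems. *Journal of Algorithms*, 13:258–273, 1992.

[2] P.M. Camerini and H.W. Hamacher. Intersection of two matroids: (condensed) border graphs and ranking. *SIAM Journal on Discrete Mathematics*, 2:16–27, 1989.

[3] A. Darmann, U. Pferschy, J. Schauer, and G.J. Woeginger. Paths, trees and matchings under disjunctive constraints. *Discrete Applied Mathematics*, 159:1726–1735, 2011.

[4] N. El Maalouly, S. Haslebacher, A. Taubner, and L. Wulf. On finding $\ell$-th smallest perfect matchings. arXiv:2506.22619, 2025.

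[5] M.X. Goemans and V.S. Ramakrishnan. Minimizing submodular functions over families of sets. *Combinatorica*, 15:499–513, 1995.

[6] F. Hörsch, A. Imolay, R. Mizutani, T. Oki, and T. Schwarcz. Problems on group-labeled matroid bases. In *Proceedings of ICALP*, 2024.

[7] P.M. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM Journal on Computing*, 11:184–190, 1982.

[8] L. Lovász. Matching structure and the matching lattice. *Journal of Combinatorial Theory, Series B*, 43:187–222, 1987.

[9] E.W. Mayr and C.G. Plaxton. On the spanning trees of weighted graphs. *Combinatorica*, 12:433–447, 1992.

[10] R. Mizutani. Minimizing submodular functions over hierarchical families. arXiv:2601.14805, 2026.

[11] J. Oxley. *Matroid Theory*. Oxford University Press, second edition, 2011.

[12] U. Pferschy and J. Schauer. The maximum flow problem with disjunctive constraints. Preprint, University of Graz. Journal version in *Journal of Combinatorial Optimization*, 26:109–119, 2013.

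[13] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[14] P.D. Seymour. Recognizing graphic matroids. *Combinatorica*, 1:75–78, 1981.

[15] V.V. Vazirani and M. Yannakakis. Suboptimal cuts: their enumeration, weight and number. In *Proceedings of ICALP*, pages 366–377, 1992.
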